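\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\bA}{\mathbf A}
\newcommand{\ii}{\mathrm i}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Rot}{Rot}
\DeclareMathOperator{\Dom}{Dom}

\begin{document}

\title{Stability of the Timoshenko Beam Equation with Gaps in One
Kelvin--Voigt Damping: a Malus Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a clamped Timoshenko beam with a single Kelvin--Voigt
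damping $D$, acting on the shear stress or on the bending moment, can be
made to decay faster by cutting a gap in the damper. For equal wave
speeds it can. The answer is governed by
$\tau=\prod_I|\cos(\frac12\sqrt{\kappa_1/\kappa_2}\,|I|)|$, where
$\kappa_1,\kappa_2$ are the stiffnesses and $I$ runs over the interior
gaps of the support of $D$; for unequal speeds we put $\tau=1$. If
$\sqrt D\in H^1$, the semigroup is exponentially stable if and only if
$\tau<1$, and for $\tau>0$ the real parts of a branch of eigenvalues
tend to $\frac c2\log\tau$, with $c$ the speed of the undamped wave.
Under a further finite-type condition on $D$, the semigroup is
eventually differentiable if and only if $\tau=0$. If $D$ vanishes to
order $\alpha\in[0,1)$ at finitely many interfaces, the decay rate is
exactly $t^{-(2-\alpha)/(1-\alpha)}$ when $\tau<1$, and no faster than
$t^{-1}$ when $\tau=1$.
\end{abstract}

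\section{Introduction}

We study the clamped Timoshenko beam
\begin{equation}\label{system}
\left\{\begin{array}{ll}
\rho_1w_{tt}-T'=0,\qquad \rho_2\phi_{tt}-R'+T=0
 &\text{in }(-1,1)\times\mathbb R^+,\\[3pt]
T=\kappa_1(w'+\phi)+D_1(w'+\phi)_t,\quad R=\kappa_2\phi'+D_2\phi'_t
 &\text{in }(-1,1)\times\mathbb R^+,\\[3pt]
w(\pm1,t)=\phi(\pm1,t)=0&\text{in }\mathbb R^+,
\end{array}\right.
\end{equation}
with positive constants $\rho_i,\kappa_i$ and wave speeds
$c_i=\sqrt{\kappa_i/\rho_i}$. Only one of the two stresses is damped.
Writing $\{j,k\}=\{1,2\}$, we always assume that
\begin{equation}\label{H0}
D_k=0,\qquad 0\le D_j=D\in L^\infty(-1,1),\qquad
D>0\text{ a.e. on some interval}.\tag{H0}
\end{equation}
Let $K\subset[-1,1]$ be the essential support of $D$. The components of
$(-1,1)\setminus K$ are called \emph{elastic intervals}. An elastic
interval is an \emph{end interval} if $1$ or $-1$ is one of its
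endpoints, and a \emph{gap} otherwise. The energy
\[
E(t)=\frac12\int_{-1}^1\big(\kappa_1|w'+\phi|^2+\kappa_2|\phi'|^2
+\rho_1|w_t|^2+\rho_2|\phi_t|^2\big)dx
\]
satisfies
$E'(t)=-\int_{-1}^1(D_1|w'_t+\phi_t|^2+D_2|\phi_t'|^2)\,dx\le0$.

When both stresses carry a local Kelvin--Voigt damping, the decay
depends on the order $\alpha$ to which the coefficients vanish at the
interface. Exponential stability for regular coefficients goes back to
\cite{ZLZ,TZ}. Z.~Liu and Zhang \cite{LZ18} obtained differentiability
of the semigroup for $\alpha>1$, and exponential stability for
$\alpha\ge1$ under a comparison condition on $D_1,D_2$. For $\alpha<1$
the known rate is $t^{-(2-\alpha)/(1-\alpha)}$ (see
\cite[Section~1]{LZ} and the references there), as it is for a string
\cite{HLZ}.

With one damping the known rates are much slower. One local
\emph{viscous} damping gives exponential stability when $c_1=c_2$
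\cite{SW}, but one global Kelvin--Voigt damping gives only $t^{-1/2}$,
whatever the speeds \cite{MR}. Ghader and Wehbe \cite{GW} proved the rate
$t^{-1/2}$ for one local discontinuous coefficient. R.~Liu and Zhang
\cite{LZ} proved it for one weakly degenerate coefficient with
$K=[0,1]$. In these three works the damper is an interval, and since
damping the whole beam does no better, $t^{-1/2}$ looks like a natural
limit.

We ask what happens when the elastic part in \cite{LZ} is moved from the
end of the beam to the interior of the damper. \emph{Can a gap make one
damping as effective as two?} We show that it can, provided that
$c_1=c_2$ and the length of the gap avoids an explicit discrete set. For
a coefficient that is a power $\alpha$ of the distance to the gap, the
rate is then exactly $t^{-(2-\alpha)/(1-\alpha)}$ if $\alpha<1$, and
exponential if $\alpha\ge1$. For $\alpha>1$ and special lengths, the
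semigroup is even eventually differentiable. Among all $D$ with
$\sqrt D\in H^1$ we characterize exponential stability and locate the
high-frequency spectrum in every vertical strip. We know of no earlier
example of exponential stability for a Timoshenko beam whose only
dissipation is one Kelvin--Voigt damping.

The mechanism has an optical analogue. At high frequency, a regular
damper absorbs the damped wave and lets the other one pass, like a
polarizer. When $c_1=c_2$, an elastic interval rotates the pair of wave
amplitudes through an angle proportional to its length. Each gap thus
multiplies the surviving amplitude by a cosine, as in Malus's law. In an
end interval the rotation is undone on the way back from the clamp, so
the effect is invisible in the geometry of \cite{LZ}.

The closest earlier observation is \cite[Proposition~3.3]{GW}. For equal
speeds, a piecewise constant bending damping and mixed boundary
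conditions, it gives eigenvalues with real parts of order $n^{-1/2}$,
except for special values of $\kappa_1/\kappa_2$, where a branch of order
$n^{-2}$ appears. Klein \cite{Klein} showed, for vector waves with
bounded matrix damping, that more damping can slow down high-frequency
decay. Renardy \cite{Renardy} showed that a sufficiently smooth
Kelvin--Voigt interface damps the high modes of a string arbitrarily
strongly. Our treatment of elastic intervals is the classical
diagonalization of \cite{NRL}. Our multipliers in the damper are in the
spirit of \cite{LR,Zhang}, and the boundary layer in
Section~\ref{s:weak} has the width used in \cite{HLZ}.

Section~2 contains the functional setting and the statements, Section~3
the proofs, and Section~4 a summary. The letter $C$ stands for positive
constants that may change from line to line.

\section{Main Results and Preliminaries}

Let $\cH=H_0^1(-1,1)^2\times L^2(-1,1)^2$, with
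\[
\|(w,\phi,v,\psi)\|^2=\int_{-1}^1\big(\kappa_1|w'+\phi|^2
+\kappa_2|\phi'|^2+\rho_1|v|^2+\rho_2|\psi|^2\big)dx .
\]
Put $T=\kappa_1(w'+\phi)+D_1(v'+\psi)$ and $R=\kappa_2\phi'+D_2\psi'$.
Then \eqref{system} reads $U_t=\cA U$, where
\begin{gather*}
\cA(w,\phi,v,\psi)=\big(v,\ \psi,\ \rho_1^{-1}T',\ \rho_2^{-1}(R'-T)\big),\\
\Dom(\cA)=\{(w,\phi,v,\psi)\in\cH:\ v,\psi\in H_0^1(-1,1),\
T',R'\in L^2(-1,1)\}.
\end{gather*}

\begin{lemma}\label{l:well}
Under \eqref{H0}, $\cA$ generates a contraction semigroup and
$\ii\mathbb R\subset\rho(\cA)$.
\end{lemma}

\begin{proof}
We have
$\re\langle\cA U,U\rangle=-\int(D_1|v'+\psi|^2+D_2|\psi'|^2)$.
Eliminating $v,\psi$ from $(\lambda-\cA)U=F$ gives a variational problem
on $(H_0^1)^2$ with quadratic form
\[
\int(\kappa_1+\lambda D_1)|w'+\phi|^2+(\kappa_2+\lambda D_2)|\phi'|^2
+\lambda^2(\rho_1|w|^2+\rho_2|\phi|^2).
\]
It is coercive for $\lambda\ge0$, which gives generation and
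$0\in\rho(\cA)$. For $\lambda\in\ii\mathbb R\setminus\{0\}$ it is a
compact perturbation of a coercive form, so it suffices to exclude
eigenvalues. If $\cA U=\lambda U$, the dissipation vanishes. Hence
$(w,\phi)$ solves the undamped system and is analytic. The damped strain
vanishes on an interval, and so everywhere. If $j=1$, then $T=0$, so
$w=0$ and $\phi=-w'=0$. If $j=2$, then $\phi=0$, so $T=0$ and $w=0$.
\end{proof}

We shall use the following criteria.

\begin{lemma}\label{l:crit}
Let $A$ generate a contraction semigroup on a Hilbert space, with
$\ii\mathbb R\subset\rho(A)$, and let $\gamma>0$.
\begin{enumerate}
\item[\rm(a)] {\rm(\cite{Pruss})} The growth bound of $e^{tA}$ is the
infimum of all $s$ such that $(\lambda-A)^{-1}$ exists and is uniformly
bounded for $\re\lambda\ge s$.
\item[\rm(b)] {\rm(\cite[Theorem 2.4.7]{Pazy})} $e^{tA}$ is eventually
differentiable if and only if, for some $b_0\in\mathbb R$ and $b_1>0$,
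the set $\{\re\lambda\ge b_0-b_1\log|\im\lambda|\}$ lies in $\rho(A)$ and
$\|(\lambda-A)^{-1}\|\le C|\im\lambda|$ on its part where
$\re\lambda\le0$.
\item[\rm(c)] {\rm(\cite{BT})} If
$\|(\ii\omega-A)^{-1}\|=O(|\omega|^\gamma)$ as $|\omega|\to\infty$, then
$\|e^{tA}A^{-1}\|\le Ct^{-1/\gamma}$ for $t\ge1$.
\item[\rm(d)] If $\omega_n\asymp n$ and
$\|(\ii\omega_n-A)^{-1}\|\ge C^{-1}\omega_n^\gamma$ for large $n$, then
$\|e^{tA}A^{-1}\|\ge C^{-1}t^{-1/\gamma}$ for $t\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of {\rm(d)}]
Choose unit vectors $U_n$ with $\|(\ii\omega_n-A)U_n\|\le Cn^{-\gamma}$.
Then $\|AU_n\|\le Cn$, and $\|e^{tA}U_n\|\ge1-Ctn^{-\gamma}$ by Duhamel's
formula. Take $n=\lceil C't^{1/\gamma}\rceil$ with $C'$ large.
\end{proof}

Define the rotation rate $\nu$ and the \emph{transmission factor} $\tau$ by
\begin{equation}\label{tau}
\nu=\begin{cases}\frac12\sqrt{\kappa_1/\kappa_2}&\text{if }c_1=c_2,\\
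0&\text{if }c_1\ne c_2,\end{cases}
\qquad\quad
\tau=\prod_{I\text{ gap}}\big|\cos(\nu|I|)\big| .
\end{equation}
An empty product equals $1$. There may be infinitely many gaps, but their
lengths are summable. Therefore
\begin{align*}
\tau<1&\iff c_1=c_2\text{ and some gap has }
 |I|\sqrt{\kappa_1/\kappa_2}\notin2\pi\mathbb Z,\\
\tau=0&\iff c_1=c_2\text{ and some gap has }
 |I|\sqrt{\kappa_1/\kappa_2}\in\pi+2\pi\mathbb Z.
\end{align*}
We consider three classes of coefficients.
\begin{enumerate}
\item[(H1)] $\sqrt D\in H^1(-1,1)$.
\item[(H2)] $\sqrt D\in W^{1,p}(-1,1)$ for some $p>2$. The zero set
$\mathcal Z$ of $D$ in $[-1,1]$ has finitely many components and, if it
is not empty, $D\ge C^{-1}\dist(\cdot,\mathcal Z)^m$ for some $m>0$.
\item[(H3)] $K\ne[-1,1]$ is a finite union of intervals, and
$D\asymp\dist(\cdot,\Gamma)^\alpha$ a.e. on $K$, where
$\Gamma=\partial K\cap(-1,1)$ and $0\le\alpha\le1$.
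\end{enumerate}
No continuity is required in (H3). Our results are as follows.

\begin{theorem}\label{t:reg}
Assume \eqref{H0} and {\rm(H1)}.
\begin{enumerate}
\item[\rm(i)] If $\tau>0$, then $\cA$ has algebraically simple
eigenvalues
\begin{equation}\label{malus}
\lambda_n=\frac{c_k}2\big(\log\tau+\ii\pi n\big)+o(1),
\qquad |n|\to\infty .
\end{equation}
For each $M>0$, there are no other points of the spectrum with
$\re\lambda\ge-M$ and $|\im\lambda|$ sufficiently large. If $\tau=0$,
there are no such points at all.
\item[\rm(ii)] The growth bound of $e^{t\cA}$ equals the spectral bound
of $\cA$, and $e^{t\cA}$ is exponentially stable if and only if $\tau<1$.
\item[\rm(iii)] If {\rm(H2)} holds, then $e^{t\cA}$ is eventually
differentiable if and only if $\tau=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:weak}
Assume \eqref{H0} and {\rm(H3)}.
\begin{enumerate}
\item[\rm(i)] If $\tau<1$ and $\alpha<1$, then
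\[
C^{-1}t^{-\frac{2-\alpha}{1-\alpha}}\le\|e^{t\cA}\cA^{-1}\|
\le Ct^{-\frac{2-\alpha}{1-\alpha}},\qquad t\ge1 .
\]
\item[\rm(ii)] If $\tau<1$ and $\alpha=1$, then $e^{t\cA}$ is
exponentially stable.
\item[\rm(iii)] If $\tau=1$, then $\|e^{t\cA}\cA^{-1}\|\ge C^{-1}t^{-1}$
for $t\ge1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Under (H1), the limit of $\re\lambda_n$ depends on $D$ only through its
support, and it is the same for shear and for bending damping. Adding
damping can be harmful. Replacing $D$ by $D+\varepsilon$ destroys
exponential stability for every $\varepsilon>0$. Dividing a gap of angle
$\theta=\nu|I|$ into $n$ equal parts by very thin dampers changes its
factor from $|\cos\theta|$ to nearly $|\cos(\theta/n)|^n$, which tends to
$1$. This is the analogue of the Zeno effect for polarizers \cite{Peres}.
\end{remark}

\section{Stability Analysis}

Rescaling time leaves $\nu$ and $\tau$ unchanged, so we assume $c_j=1$
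and write $c=c_k$. Since $\cA$ is real, it is enough to consider
\[
(\lambda-\cA)U=F,\qquad \lambda=\sigma+\ii\omega,\quad\omega\ge1,\quad
|\sigma|\le\omega .
\]
Put $N=\|U\|+\|F\|$. We write $X\lesssim Y$, or $X=O(Y)$, if
$|X|\le Ce^{C|\sigma|}Y$ with $C$ depending only on the coefficients of
\eqref{system}. For functions, $\|\cdot\|$ is the norm of $L^2(-1,1)$.

Let $d=D/\kappa_j$, $a=\sqrt d$ and $\beta=\sqrt{\kappa_1/\rho_2}$. For
$U=(w,\phi,v,\psi)$ set
\begin{gather*}
V_1=\sqrt{\rho_1}\,v,\quad V_2=\sqrt{\rho_2}\,\psi,\quad
E_1=\sqrt{\kappa_1}\,(w'+\phi),\quad E_2=\sqrt{\kappa_2}\,\phi',\\
S_1=T/\sqrt{\kappa_1},\quad S_2=R/\sqrt{\kappa_2},\quad
Z_1=c_1V_1'+\beta V_2,\quad Z_2=c_2V_2' .
\end{gather*}
Define $f_i,g_i$ from $F$ as $V_i,E_i$ are defined from $U$, and let $|F|$
be the pointwise Euclidean norm of $(f_1,f_2,g_1,g_2)$. Then
$\|U\|^2=\sum_i(\|V_i\|^2+\|E_i\|^2)$, and
\begin{subequations}
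\begin{gather}
\lambda V_1-c_1S_1'=f_1,\qquad
\lambda V_2-c_2S_2'+\beta S_1=f_2,\label{motion}\\
\lambda E_i-Z_i=g_i,\qquad S_j=E_j+dZ_j,\qquad S_k=E_k.\label{law}
\end{gather}
\end{subequations}
The dissipation identity reads
\begin{equation}\label{diss}
\sigma\|U\|^2+\|aZ_j\|^2=\re\langle F,U\rangle ,
\end{equation}
so $\|aZ_j\|+\|S_j\|\lesssim N$.

Introduce the amplitudes of the left-going ($+$) and right-going ($-$)
waves,
\[
A_i^\pm=e^{\mp\lambda x/c_i}(V_i\pm S_i),\qquad
\bA^\pm=(A_1^\pm,A_2^\pm)^{\top}.
\]
Since $(1+\lambda d)E_j=S_j+dg_j$ and
$|1+\lambda d|\ge\omega/|\lambda|\ge\frac12$, we have
\begin{equation}\label{norm}
\|U\|\lesssim\|\bA^+\|+\|\bA^-\|+\|F\| .
\end{equation}
From \eqref{motion} and \eqref{law},
\begin{equation}\label{amp}
\begin{aligned}
(A_1^\pm)'&=c_1^{-1}e^{\mp\lambda x/c_1}(-\beta V_2-g_1\mp f_1)
 &&\text{where }D_1=0,\\
(A_2^\pm)'&=c_2^{-1}e^{\mp\lambda x/c_2}(\pm\beta S_1-g_2\mp f_2)
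 &&\text{where }D_2=0 .
\end{aligned}
\end{equation}
The equation for $A_k^\pm$ holds on the whole beam, whence
\begin{equation}\label{supk}
\|A_k^\pm\|_\infty\lesssim N .
\end{equation}
The boundary conditions become
\begin{equation}\label{bc}
A_i^\pm(\pm1)=-e^{-2\lambda/c_i}A_i^\mp(\pm1),\qquad i=1,2.
\end{equation}

\subsection{Estimates common to all cases}

Let $\Rot(\theta)$ be the matrix of the plane rotation through $\theta$.

\begin{lemma}\label{l:rot}
Let $I$ be an elastic interval and
$\delta_I=\int_I|F|+\omega^{-1}|I|^{-1/2}N$. Then
\[
\bA^\pm(y)=\Rot(\nu(y-x))\,\bA^\pm(x)+O(\delta_I),\qquad x,y\in\ol I .
\]
\end{lemma}

\begin{proof}
By \eqref{amp}, $\|\bA^\pm\|_{H^1(I)}\lesssim N$, so
$\|\bA^\pm\|_{L^\infty(I)}\lesssim|I|^{-1/2}N$. Insert
\[
2V_2=e^{\lambda x/c_2}A_2^++e^{-\lambda x/c_2}A_2^-,\qquad
2S_1=e^{\lambda x/c_1}A_1^+-e^{-\lambda x/c_1}A_1^-
\]
in \eqref{amp}. Two exponentials cancel only if $c_1=c_2$, and then
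$\beta/(2c_i)=\nu$. Thus each component of
$(\bA^\pm)'-\nu\Rot(\pi/2)\bA^\pm$ is $O(|F|)$ plus a fixed linear
combination of terms $e^{b\lambda x}A$, where $A$ is one of the four
amplitudes and $b$ is a nonzero number of the form
$\pm c_1^{-1}\pm c_2^{-1}$ (with independent signs). Multiply by
$\Rot(-\nu x)$ and integrate. After one integration by parts, each
oscillating term contributes $O(\omega^{-1}|I|^{-1/2}N)$.
\end{proof}

Let $\cG$ be a finite family of elastic intervals that contains the end
intervals, and let $\Omega=(-1,1)\setminus\bigcup_{I\in\cG}I$. For
$I=(x_I,y_I)$, the damped waves that enter $I$ from the damper are
measured by
\[
\iota_I=|A_j^-(x_I)|+|A_j^+(y_I)|,
\]
where a term at $\pm1$ is omitted. Put
\[
\cE=\|V_j\|_{L^2(\Omega)}+\|S_j\|_{L^2(\Omega)}
+\sum_{I\in\cG}\big(\iota_I+\omega^{-1}|I|^{-1/2}N\big),\qquad
\Delta_\cG=1-\tau_\cG^2e^{-4\lambda/c},
\]
where $\tau_\cG$ is the product \eqref{tau} restricted to the gaps in
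$\cG$. Fix an interval $[\xi_1,\xi_2]\subset K$ with $\xi_1<\xi_2$. Let
$F^\lambda\in\cH$ be given by
$f_k=e^{-\lambda x/c}\mathbf 1_{[\xi_1,\xi_2]}$ and $f_j=g_1=g_2=0$.

\begin{lemma}\label{l:trip}
For $\xi\in K$, with constants independent of $\cG$,
\begin{equation}\label{trip}
\|U\|\lesssim|A_k^-(\xi)|+\cE+\|F\|,\qquad
|\Delta_\cG A_k^-(\xi)|\lesssim\cE+\|F\| .
\end{equation}
If $F=F^\lambda$, then
\begin{equation}\label{forced}
\Delta_\cG A_k^-(\xi_2)=(\xi_2-\xi_1)/c+O(\cE+\omega^{-1}).
\end{equation}
\end{lemma}

\begin{proof}
Let $[x_-,x_+]$ be the convex hull of $K$. We use three rules.
\begin{enumerate}
\item[(R1)] By \eqref{amp}, on an interval $J\subset\Omega$ the amplitude
$A_k^\pm$ varies by $O(\int_J(|V_j|+|S_j|+|F|))$.
\item[(R2)] By Lemma~\ref{l:rot}, for a gap $I\in\cG$,
\begin{align*}
A_k^-(y_I)&=\cos(\nu|I|)A_k^-(x_I)+O(|\sin(\nu|I|)|\,\iota_I+\delta_I),\\
A_k^+(x_I)&=\cos(\nu|I|)A_k^+(y_I)+O(|\sin(\nu|I|)|\,\iota_I+\delta_I).
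\end{align*}
\item[(R3)] $A_k^\pm(x_\pm)=-e^{-2\lambda/c}A_k^\mp(x_\pm)+O(\delta_I)$,
where $I$ is the end interval at $\pm1$. There is no error if
$x_\pm=\pm1$.
\end{enumerate}
To obtain (R3), apply Lemma~\ref{l:rot} from $x_\pm$ to $\pm1$, then
\eqref{bc}, then Lemma~\ref{l:rot} back to $x_\pm$. The two rotations are
inverse to each other. They commute with
$\operatorname{diag}(e^{-2\lambda/c_1},e^{-2\lambda/c_2})$, because either
this matrix is scalar or $\nu=0$.

Now follow $A_k^-$ from $\xi$ to $x_+$, then $A_k^+$ from $x_+$ to $x_-$,
then $A_k^-$ from $x_-$ to $\xi$. Every gap of $\cG$ is crossed twice, and
there are two reflections. The cosines have modulus at most $1$, so the
errors add up to $O(\cE+\|F\|)$. This proves the second estimate in
\eqref{trip}.

The same path shows that $A_k^\pm=O(Q)$ on $\Omega$, where
$Q=|A_k^-(\xi)|+\cE+\|F\|$. For $I\in\cG$ it follows that $\bA^-(x_I)$ and
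$\bA^+(y_I)$ are $O(Q)$ whenever the point in question is not $\pm1$. By
Lemma~\ref{l:rot}, and \eqref{bc} for end intervals, $\bA^\pm=O(Q)$ on
$I$. Since $\|A_j^\pm\|_{L^2(\Omega)}\lesssim\cE$, the first estimate
follows from \eqref{norm}.

Finally let $F=F^\lambda$ and $\xi=\xi_2$. The path meets the forcing
twice. Its contribution to $A_k^+$ is
$c^{-1}\int_{\xi_1}^{\xi_2}e^{-2\lambda x/c}dx=O(\omega^{-1})$. Its
contribution to $A_k^-$, in the last step, is $(\xi_2-\xi_1)/c$. This gives
\eqref{forced}.
\end{proof}

It remains to estimate $\cE$. The next lemma lets us treat shear and
bending damping together. From now on $S=S_j$, $Z=Z_j$ and $g=g_j$.

\begin{lemma}\label{l:scalar}
There are $V\in H_0^1(-1,1)$ and $q,r\in L^2(-1,1)$ with
$\omega\|V-V_j\|_\infty+\|q\|+\|r\|\lesssim N$ and
\begin{equation}\label{scalar}
S'=\lambda V+r,\qquad V'=Z+q/\lambda,\qquad
\lambda S=(1+\lambda d)Z+g .
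\end{equation}
\end{lemma}

\begin{proof}
The last equation follows from \eqref{law}. If $j=2$, take $V=V_2$, $q=0$
and $r=\beta S_1-f_2$. If $j=1$, let $\Lambda$ be the affine function that
agrees with $S_2$ at $\pm1$, and put
$V=V_1+\beta c(S_2-\Lambda)/\lambda$. By \eqref{motion}, the equations hold
with
\[
r=-f_1-\beta c(S_2-\Lambda),\qquad q=\beta^2S_1-\beta f_2-\beta c\Lambda'.
\]
The bounds follow from \eqref{supk}.
\end{proof}

\subsection{The case of a regular coefficient}

Here we assume (H1), so $a\in H^1(-1,1)$. Put $W=\lambda V$,
$P^\pm=V\pm S$ and
\[
G=(|V|+|S|+d|Z|)\,(|V|+|S|+d|Z|+|g|+|q|+|r|).
\]
Then $\int G\lesssim N^2$. We first derive two identities. By
\eqref{scalar},
\[
(P^\pm)'=\pm\lambda P^\pm-\lambda dZ+q/\lambda-g\pm r,\qquad
\lambda P^\pm=W\pm(Z+g+\lambda dZ).
\]
Multiply the first equation by $\ol{P^\pm}$ and write
$-\lambda dZ\ol{P^\pm}=dZ\,\ol{\lambda P^\pm}-2\sigma dZ\ol{P^\pm}$.
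Inserting the second equation and taking real parts gives
\begin{equation}\label{id1}
\pm\tfrac12(|P^\pm|^2)'=d|Z|^2\pm d\re(Z\ol W)+O(G).
\end{equation}
Next let $\chi\in H^1(-1,1)$ with $0\le\chi\le d$. Multiply $W=S'-r$ by
$\chi\ol W$ and integrate by parts. Use $W(\pm1)=0$, $W'=\lambda Z+q$ and
$-\ol\lambda S=(1+\lambda d)Z+g-2\sigma S$. The real part is
\begin{equation}\label{id2}
\int\chi(|W|^2-|Z|^2)=-\re\int\chi'S\ol W
+O\Big(\int_{\{\chi>0\}}(G+d|r||W|)\Big).
\end{equation}

\begin{lemma}\label{l:apriori}
We have $\|aW\|+\|V\|_\infty+\|S\|_\infty\lesssim N$ and
$\|aV\|+\|aS\|\lesssim\omega^{-1/2}N$.
\end{lemma}

\begin{proof}
Let $X=\|aW\|$ and $Y=\|V\|_\infty+\|S\|_\infty$. From \eqref{id1} and
$\|P^\pm\|\lesssim N$ we get $Y^2\lesssim N^2+NX$. From \eqref{id2} with
$\chi=d$, $\chi'=2aa'$, we get $X^2\lesssim N^2+NX+XY$. By Young's
inequality $X^2\lesssim N^2+Y^2\lesssim N^2+NX$, and so $X+Y\lesssim N$.

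In particular $\|aV\|\lesssim N/\omega$ and $\|aS'\|\lesssim N$. Since
$S=dV'+(Z+g-dq)/\lambda$,
\[
\|aS\|^2=\int d^2V'\ol S+O(N^2/\omega)
=-\int aV\,(4a^2a'\ol S+a^3\ol{S'})+O(N^2/\omega)\lesssim N^2/\omega .
\qedhere
\]
\end{proof}

The following estimate shows that almost no damped wave leaves the damper.

\begin{lemma}\label{l:noreflect}
Let $d(x_0)=0$. Let $J=[x_0,x_1]$ for the sign $+$ and $J=[x_1,x_0]$ for
the sign $-$, and suppose that $d_J=\int_Jd>0$. Then
\begin{equation}\label{noreflect}
|P^\pm(x_0)|^2\lesssim
\big(|J|^{1/2}+\|a'\|_{L^2(J)}+\omega^{-1/2}d_J^{-1}\big)N^2 .
\end{equation}
\end{lemma}

\begin{proof}
On $J$ put $\zeta(x)=d_J^{-1}|\int_x^{x_1}d|$ and $\chi=\zeta d$, and
extend $\chi$ by zero. As $d(x_0)=\zeta(x_1)=0$, we have
$\chi\in H^1(-1,1)$. Also $0\le\chi\le d$ and
$|\chi'|\le2a|a'|+d^2/d_J$. On $J$ we have $a\le|J|^{1/2}\|a'\|$, so
Lemma~\ref{l:apriori} gives
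\[
\int_J(G+d|r||W|)\lesssim|J|^{1/2}N^2 .
\]
Integrate by parts, and use \eqref{id1} together with
$-2|Z|^2\mp2\re(Z\ol W)\le|W|^2-|Z|^2$:
\begin{align*}
|P^\pm(x_0)|^2&=d_J^{-1}\int_Jd|P^\pm|^2\mp\int_J\zeta\,(|P^\pm|^2)'\\
&\le d_J^{-1}\|aP^\pm\|^2+\int\chi(|W|^2-|Z|^2)+O(|J|^{1/2}N^2).
\end{align*}
By \eqref{id2}, the last integral is at most
\[
2\|a'\|_{L^2(J)}\|S\|_\infty\|aW\|+Cd_J^{-1}\|aS\|\,\|aW\|
+O(|J|^{1/2}N^2).
\]
Lemma~\ref{l:apriori} now yields \eqref{noreflect}.
\end{proof}

\begin{lemma}\label{l:small}
There are families $\cG=\cG(\omega)$ and a function
$\varepsilon(\omega)\to0$ as $\omega\to\infty$, independent of $\sigma$
and $U$, such that $\cE\lesssim\varepsilon(\omega)N$ and
$|\tau_\cG-\tau|\le\varepsilon(\omega)$. Under {\rm(H2)} one can take
$\varepsilon(\omega)=\omega^{-\eta}$ for some $\eta>0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:scalar} we may replace $V_j$ by $V$ in $\cE$. Splitting
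at the level $d=\omega^{-1/2}$ and using Lemma~\ref{l:apriori}, we get
\begin{equation}\label{pos}
\int_{\{d>0\}}|P^\pm|^2\lesssim
\big(\omega^{-1/2}+|\{0<d<\omega^{-1/2}\}|\big)N^2 .
\end{equation}
For a zero $x_0$ of $d$, let $\varepsilon_\pm(x_0,\omega)$ be the smaller
of $1$ and the infimum over $J$ of the bracket in \eqref{noreflect}. It is
upper semicontinuous in $x_0$, and
$|P^\pm(x_0)|^2\lesssim\varepsilon_\pm N^2$. If $\{d>0\}$ accumulates at
$x_0$ from the right, then $\varepsilon_+\to0$: fix a short $J$ and let
$\omega\to\infty$. The same holds for $\varepsilon_-$ and accumulation
from the left.

This applies to each term of $\iota_I$, so $\iota_I\lesssim o(1)N$ for
every elastic interval $I$. Moreover, $\{d>0\}$ accumulates from both
sides at every point of $K\cap\{d=0\}$ other than $\pm1$ and the countably
many endpoints of elastic intervals. By dominated convergence and
\eqref{pos}, $\|P^\pm\|_{L^2(K)}\lesssim o(1)N$. On $\Omega\setminus K$ we
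use $\|P^\pm\|_\infty\lesssim N$. Hence, for each fixed $\cG$,
\[
\cE\lesssim\big(|\Omega\setminus K|^{1/2}+o(1)\big)N ,
\]
where $o(1)$ depends only on $\omega$, $\cG$ and the coefficients. The
first claim follows if $\cG(\omega)$ exhausts the elastic intervals slowly
enough.

Under (H2) there are finitely many elastic intervals, and we put them all
in $\cG$. The set $K\cap\{d=0\}$ is finite, and the measure in \eqref{pos}
is at most $C\omega^{-1/(2m)}$. To estimate $\iota_I$ for large $\omega$,
take $|J|=\omega^{-1/(4m+4)}$ in \eqref{noreflect}. Then
$d_J\ge C^{-1}\omega^{-1/4}$ and $\|a'\|_{L^2(J)}\le C|J|^{1/2-1/p}$. All
errors are thus negative powers of $\omega$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:reg}]
Put $\Delta(\lambda)=1-\tau^2e^{-4\lambda/c}$ and fix $\xi\in K$. By
\eqref{supk}, \eqref{trip} and Lemma~\ref{l:small}, for large $\omega$,
\begin{align}
\|U\|&\lesssim|A_k^-(\xi)|+\|F\|+\varepsilon(\omega)\|U\|,\label{key1}\\
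|\Delta(\lambda)|\,\|U\|&\lesssim\|F\|+\varepsilon(\omega)\|U\|.\label{key2}
\end{align}

(i) If $\tau>0$, the zeros of $\Delta$ are
$\mu_n=\frac c2(\log\tau+\ii\pi n)$, and we may assume
$M>|\re\mu_n|+1$. For small $\delta>0$, let $\Sigma$ be the half-strip
$|\sigma|\le M$, $\omega\ge\omega_0$, with the discs
$|\lambda-\mu_n|<\delta$ removed. Nothing is removed if $\tau=0$. On
$\Sigma$ we have $|\Delta|\ge\delta/C$. So for large
$\omega_0=\omega_0(M,\delta)$, \eqref{key2} gives
\begin{equation}\label{strip}
\|U\|\le C_M\delta^{-1}\|(\lambda-\cA)U\|,\qquad\lambda\in\Sigma,
\end{equation}
with $C_M$ independent of $\delta$. Choose $\omega_0$ so that the line
$\omega=\omega_0$ misses the discs. Then $\Sigma$ is connected and meets
$\rho(\cA)$. It contains no boundary point of the spectrum, since such
points are approximate eigenvalues. Therefore $\Sigma\subset\rho(\cA)$.
This settles the case $\tau=0$.

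Let $\tau>0$, and let $\Pi_n$ be the Riesz projection of the $n$th disc.
Any two small radii give the same $\Pi_n$ for large $n$. By \eqref{strip},
\[
\|(\cA-\mu_n)\Pi_n\|=\Big\|\frac1{2\pi\ii}\oint_{|\lambda-\mu_n|=\delta}
(\lambda-\mu_n)(\lambda-\cA)^{-1}d\lambda\Big\|\le C_M\delta
\]
for large $n$, so this norm tends to $0$. Now \eqref{key1} with
$\lambda=\mu_n$ shows that, for large $n$, the linear functional
$U\mapsto A_k^-(\xi)$ is injective on the range of $\Pi_n$. Hence
$\operatorname{rank}\Pi_n\le1$.

Suppose that $\Pi_n=0$ for infinitely many $n$. For these $n$ the
resolvent is holomorphic in the disc, and by the maximum principle
$U=(\mu_n-\cA)^{-1}F^{\mu_n}$ stays bounded. Then $\cE\to0$,
$\Delta_\cG\to0$, and $A_k^-(\xi_2)$ is bounded. This contradicts
\eqref{forced}. Thus $\operatorname{rank}\Pi_n=1$ for all large $n$. As
$\delta$ is arbitrary, (i) follows.

(ii) Let $s_0$ be the spectral bound. By (i), $s_0\ge\frac c2\log\tau$.
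For $s>s_0$, the resolvent is therefore bounded on $\re\lambda\ge s$: use
contractivity for $\sigma\ge1$, \eqref{strip} for large $|\omega|$, and
compactness for the rest. By Lemma~\ref{l:crit}(a), the growth bound is
$s_0$. If $\tau=1$, then $s_0=0$. If $\tau<1$, then $s_0<0$ by (i) and
Lemma~\ref{l:well}.

(iii) If $\tau>0$, the eigenvalues \eqref{malus} violate the condition in
Lemma~\ref{l:crit}(b). If $\tau=0$, then \eqref{key2} reads
\[
\|U\|\le Ce^{C|\sigma|}\big(\|F\|+\omega^{-\eta}\|U\|\big).
\]
Choose $b_1>0$ with $Cb_1<\min\{\eta,1\}$. For large $\omega_0$ we get
$\|U\|\le2C\omega\|F\|$ on the connected set
$-b_1\log\omega\le\sigma\le0$, $\omega\ge\omega_0$. As before, this set
lies in $\rho(\cA)$. Lemma~\ref{l:crit}(b) applies with
$b_0=b_1\log\omega_0$.
\end{proof}

\subsection{The case $0\le\alpha\le1$}\label{s:weak}

Here we assume (H3). We take $\lambda=\ii\omega$ with $\omega$ large, and
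let $\cG$ consist of all elastic intervals. Put
\[
h=\omega^{-\frac1{2-\alpha}},\qquad
z=\omega h=h^{\alpha-1}=\omega^{\frac{1-\alpha}{2-\alpha}},\qquad
B=\|aZ\|+\omega^{-1/2}N .
\]
Then $1\le z\le\omega^{1/2}$, and by \eqref{diss},
\begin{equation}\label{B}
B\le(\|F\|\,\|U\|)^{1/2}+\omega^{-1/2}N .
\end{equation}

\begin{lemma}\label{l:layer}
We have
\begin{equation}\label{trace}
z^{1/2}\|V_j\|_{L^\infty(K)}+z^{-1/2}\max_\Gamma|S|+\|S\|_{L^2(K)}
\lesssim B .
\end{equation}
Moreover, for every interval $J\subset K$,
\begin{equation}\label{osc}
\Big|\int_Je^{\pm\lambda x/c}V_j\Big|+\Big|\int_Je^{\pm\lambda x/c}S\Big|
\lesssim\omega^{-1/2}B .
\end{equation}
\end{lemma}

\begin{proof}
Since $N/\omega\le\omega^{-1/2}B$, we may replace $V_j$ by $V$.

\emph{Away from the interfaces.} Let $x\in K$ with
$s=\dist(x,\Gamma)\ge h$, and put $l=(s^\alpha/\omega)^{1/2}$. Then
$h\le l\le s$ and $l\le2\omega^{-1/2}$. Choose an interval $J\subset K$ of
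length $l/2$ that contains $x$. On $J$ we have $d\asymp\omega l^2$. Hence
$\omega d\ge C^{-1}$, and $|S|\lesssim d|Z|+|g|/\omega$ by \eqref{scalar}.
The Cauchy--Schwarz inequality gives
\[
\int_J|V'|\lesssim(\omega l)^{-1/2}B,\qquad
\frac1l\int_J|S|+\int_J|r|\lesssim(\omega l)^{1/2}B .
\]
Test $S'=\lambda V+r$ against a function $\zeta\in C^1_c(J)$ with
$\zeta\ge0$, $\int\zeta=1$ and $\zeta+l|\zeta'|\le C/l$. This gives
$|\int\zeta V|\lesssim(\omega l)^{-1/2}B$. So
$|V|\lesssim(\omega l)^{-1/2}B$ on $J$, and then
$\int_J|S'|\lesssim(\omega l)^{1/2}B$. We conclude that
\begin{equation}\label{local}
|S(x)|+\omega l\,|V(x)|\lesssim(\omega l)^{1/2}B .
\end{equation}
On the set of all such $x$, the bound $\omega d\ge C^{-1}$ also shows that
the $L^2$ norm of $S$ is $O(B)$ and that of $Z$ is $O(\omega^{1/2}B)$.

\emph{Near an interface.} Let $x_0\in\Gamma$ and
$J=\{x\in K:|x-x_0|\le h\}$. Then
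\begin{equation}\label{int}
\int_J|1+\lambda d|^{-2}\le\int_J|1+\lambda d|^{-1}\lesssim(\omega z)^{-1}.
\end{equation}
Indeed, use $|1+\lambda d|\ge\omega d$ if $\alpha<1$, and
$|1+\lambda d|\ge1$ if $\alpha=1$. By \eqref{scalar},
$Z=(\lambda S-g)/(1+\lambda d)$, and $Y=|S|+z|V|$ satisfies
\[
|Y'|\le\Big(\frac1h+\frac{\omega z}{|1+\lambda d|}\Big)Y
+|r|+h|q|+\frac{z|g|}{|1+\lambda d|}.
\]
By \eqref{int}, the coefficient of $Y$ has bounded integral over $J$. The
other terms have integral $O(h^{1/2}N)$, and $h^{1/2}N\le z^{1/2}B$. At
the endpoint of $J$ other than $x_0$, \eqref{local} holds with $l=h$ and
gives $Y\lesssim z^{1/2}B$. By Gronwall's lemma, $Y\lesssim z^{1/2}B$ on
$J$. Since $hz=h^\alpha\le1$, it follows that $\|S\|_{L^2(J)}\lesssim B$.
By \eqref{int}, also $\int_J|Z|\lesssim z^{-1/2}B$.

The two steps prove \eqref{trace}, and also
\[
\|V\|_{L^\infty(K)}+\|V'\|_{L^1(K)}+\|S\|_{L^\infty(K)}
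\lesssim\omega^{1/2}B .
\]
One integration by parts gives \eqref{osc} for $V$. Another one, together
with $S'=\lambda V+r$, gives it for $S$.
\end{proof}

\begin{lemma}\label{l:upper}
If $\tau<1$, then $\|(\ii\omega-\cA)^{-1}\|\le Cz$ for large $\omega$.
\end{lemma}

\begin{proof}
By \eqref{trace}, $\cE+\max_\Gamma|A_j^\pm|\lesssim z^{1/2}B$. There is a
gap $I$ with $\sin(\nu|I|)\ne0$. The $j$th component of
Lemma~\ref{l:rot} gives
\[
|\sin(\nu|I|)|\,|A_k^-(x_I)|\le|A_j^-(x_I)|+|A_j^-(y_I)|+O(\delta_I)
\lesssim z^{1/2}B+\|F\| .
\]
By \eqref{trip} with $\xi=x_I$, and \eqref{B},
\[
\|U\|\lesssim(z\|F\|\,\|U\|)^{1/2}+h^{1/2}N+\|F\| .
\]
As $h\to0$, this implies $\|U\|\lesssim z\|F\|$.
\end{proof}

\begin{lemma}\label{l:lower}
If $\alpha<1$, there are $\omega_n\asymp n$ such that
$\|(\ii\omega_n-\cA)^{-1}\|\ge C^{-1}\omega_n^{(1-\alpha)/(2-\alpha)}$ for
large $n$.
\end{lemma}

\begin{proof}
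We force the beam with a mode of a conservative problem. For
$u=(u_1,u_2)$ write $Z_1[u]=c_1u_1'+\beta u_2$ and $Z_2[u]=c_2u_2'$. On
$H_0^1(-1,1)^2$ define
\[
\mathfrak a(y,u)=\int_{(-1,1)\setminus K}Z_j[y]\,\ol{Z_j[u]}
+\int_{-1}^1Z_k[y]\,\ol{Z_k[u]} .
\]
On the subspace $\{u_j=0\text{ on }K\}$ we have
$\mathfrak a(u,u)+\|u\|^2\asymp\|u\|^2_{H^1}$. By the min-max principle,
the eigenvalues of $\mathfrak a$ on this subspace, relative to the $L^2$
norm, satisfy $\omega_n^2\asymp n^2$ for large $n$. Let $\omega=\omega_n$,
and let $u$ be a real eigenfunction with $\|u\|=1$. Then
$\|u'\|\le C\omega$. On each component of $K$ or of its complement,
\[
|c_i^2u_i''+\omega^2u_i|\le C(|u|+|u'|),\qquad i=1,2 .
\]
There $H=\sum_i(c_i^2|u_i'|^2+\omega^2|u_i|^2)$ satisfies $|H'|\le CH$, so
$|u|+|u'|/\omega\le C$.

Take $F$ with $f_i=u_i$ and $g_i=0$, so that $\|F\|=1$. Let
$U=(\lambda-\cA)^{-1}F$ and $\mathbf V=(V_1,V_2)$. By \eqref{law},
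$S_i=Z_i/\lambda$, except for $S_j$ on $K$. Testing \eqref{motion} against
$u$ therefore gives
\begin{equation}\label{dual}
1=\lambda^{-1}\big(\mathfrak a(\mathbf V,u)
-\omega^2\langle\mathbf V,u\rangle_{L^2}\big)+\int_KS\,Z_j[u].
\end{equation}
The component $V_k$ is an admissible test function for the eigenvalue
problem, so it contributes nothing to the bracket. For $V_j$, integrate by
parts on the elastic intervals and use the equation for $u_j$ there. What
remains are the terms $\pm V_jZ_j[u]$ at the points of $\Gamma$, taken from
the elastic side, and, if $j=2$, the term $\beta\int_KV_2Z_1[u]$. So the
bracket is $O(\omega\|V_j\|_{L^\infty(K)})$.

The last integral in \eqref{dual} vanishes if $j=2$. If $j=1$, it equals
$\beta\int_KSu_2$, and $c^2u_2''+\omega^2u_2=0$ on $K$. On each component
of $K$, $u_2$ is then a combination of $e^{\pm\lambda x/c}$ with bounded
coefficients, and \eqref{osc} applies. In both cases, \eqref{trace} and
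\eqref{B} give
\[
1\lesssim z^{-1/2}B\le(N/z)^{1/2}+N/z .
\]
Hence $\|U\|+1=N\ge z/C$. Since $z\to\infty$, the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:weak}]
Part (i) follows from Lemmas~\ref{l:upper}, \ref{l:lower} and
\ref{l:crit}(c),(d). If $\tau<1$ and $\alpha=1$, then $z=1$. The resolvent
is then bounded on $\ii\mathbb R$, hence on a half-plane
$\re\lambda\ge-\delta$ with $\delta>0$, and Lemma~\ref{l:crit}(a) gives
(ii).

For (iii), take $\lambda=\ii\pi cn/2$ and $F=F^\lambda$, so that
$\Delta_\cG=0$. Repeat the proof of \eqref{forced}. Since
$\sin(\nu|I|)=0$ for every gap, the errors in (R2) and (R3) are
$O(N/\omega)$. In (R1), the coupling terms of \eqref{amp} contribute
$O(\omega^{-1/2}B)$ by \eqref{osc}. Thus \eqref{forced} holds with
$\omega^{-1/2}B$ in place of $\cE$. By \eqref{B},
\[
1\lesssim\omega^{-1/2}B+\omega^{-1}
\lesssim(N/\omega)^{1/2}+N/\omega+\omega^{-1}.
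\]
So $\|(\lambda-\cA)^{-1}\|\ge\omega/C$ for large $n$, and
Lemma~\ref{l:crit}(d) with $\gamma=1$ completes the proof.
\end{proof}

\section{Conclusion}

At equal wave speeds, a gap of suitable length gives one Kelvin--Voigt
damping the decay rates known for two. The model case is
\[
D(x)=0\ \text{ for }|x|\le L/2,\qquad
D(x)=(|x|-L/2)^\alpha\ \text{ for }|x|>L/2,
\]
with $0<L<2$. It satisfies (H3) if $0\le\alpha\le1$ and (H2) if
$\alpha>1$. Here $\tau=|\cos(\frac L2\sqrt{\kappa_1/\kappa_2})|$ if
$c_1=c_2$, and $\tau=1$ otherwise. For either choice of the damped stress,
Theorems~\ref{t:reg} and \ref{t:weak} give the following table.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|l|}
\hline
$\tau$&$\alpha$&behaviour of $e^{t\cA}$\\ \hline
$\tau=1$&$0\le\alpha\le1$&decay no faster than $t^{-1}$\\
$\tau=1$&$\alpha>1$&not exponentially stable\\ \hline
$\tau<1$&$0\le\alpha<1$&decay rate exactly $t^{-(2-\alpha)/(1-\alpha)}$\\
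$\tau<1$&$\alpha=1$&exponentially stable\\ \hline
$0<\tau<1$&$\alpha>1$&exponentially stable, not eventually differentiable\\
$\tau=0$&$\alpha>1$&exponentially stable and eventually differentiable\\
\hline
\end{tabular}
\end{center}

We have not determined what replaces \eqref{malus} when $\alpha=1$, where
Lemma~\ref{l:noreflect} is not available. We also do not know whether
eventual differentiability can fail for $\tau=0$ when $D$ vanishes to
infinite order at the ends of the gap.

\begin{thebibliography}{99}

\bibitem{BT} A. Borichev and Y. Tomilov, Optimal polynomial decay of
functions and operator semigroups, Math. Ann., 347 (2010), 455--478.

\bibitem{GW} M. Ghader and A. Wehbe, A transmission problem for the
Timoshenko system with one local Kelvin--Voigt damping and non-smooth
coefficient at the interface, arXiv:2005.12756.

\bibitem{HLZ} Z.-J. Han, Z. Liu and Q. Zhang, Sharp stability of a string
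with local degenerate Kelvin--Voigt damping, Z. Angew. Math. Mech., 102
(2022); arXiv:2111.09500.

\bibitem{Klein} G. Klein, Best exponential decay rate of energy for the
vectorial damped wave equation, SIAM J. Control Optim., 56 (2018);
arXiv:1707.07893.

\bibitem{LR} K. Liu and B. Rao, Exponential stability for the wave
equations with local Kelvin--Voigt damping, Z. Angew. Math. Phys., 57
(2006), 419--432.

\bibitem{LZ} R. Liu and Q. Zhang, Stability of the Timoshenko beam equation
with one weakly degenerate local Kelvin--Voigt damping, Z. Angew. Math.
Mech., 105 (2025), e202300262; arXiv:2604.01809.

\bibitem{LZ18} Z. Liu and Q. Zhang, Stability and regularity of solution to
the Timoshenko beam equation with local Kelvin--Voigt damping, SIAM J.
Control Optim., 56 (2018), 3919--3947.

\bibitem{MR} A. Malacarne and J. E. Mu\~noz Rivera, Lack of exponential
stability to Timoshenko system with viscoelastic Kelvin--Voigt type,
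Z. Angew. Math. Phys., 67 (2016), Art. 67.

\bibitem{NRL} A. F. Neves, H. S. Ribeiro and O. Lopes, On the spectrum of
evolution operators generated by hyperbolic systems, J. Funct. Anal., 67
(1986), 320--344.

\bibitem{Pazy} A. Pazy, Semigroups of Linear Operators and Applications to
Partial Differential Equations, Springer, New York, 1983.

\bibitem{Peres} A. Peres, Zeno paradox in quantum theory, Amer. J. Phys.,
48 (1980), 931--932.

\bibitem{Pruss} J. Pr\"uss, On the spectrum of $C_0$-semigroups, Trans.
Amer. Math. Soc., 284 (1984), 847--857.

\bibitem{Renardy} M. Renardy, On localized Kelvin--Voigt damping, Z. Angew.
Math. Mech., 84 (2004), 280--283.

\bibitem{SW} A. Soufyane and A. Wehbe, Uniform stabilization for the
Timoshenko beam by a locally distributed damping, Electron. J. Differential
Equations, 2003, No. 29.

\bibitem{TZ} X. Tian and Q. Zhang, Stability of a Timoshenko system with
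local Kelvin--Voigt damping, Z. Angew. Math. Phys., 68 (2017), Art. 20.

\bibitem{Zhang} Q. Zhang, Exponential stability of an elastic string with
local Kelvin--Voigt damping, Z. Angew. Math. Phys., 61 (2010), 1009--1015.

\bibitem{ZLZ} H. L. Zhao, K. S. Liu and C. G. Zhang, Stability for the
Timoshenko beam system with local Kelvin--Voigt damping, Acta Math. Sin.
(Engl. Ser.), 21 (2005), 655--666.

\end{thebibliography}

\end{document}
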